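\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}

\title{What Second-Order Equivariant Neural ODEs Can Express:\\ Only Galilean Symmetry Survives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order equivariant neural ODEs such as SEGNO integrate Newton's equation with a learned force that depends on positions alone, and their loss compares positions alone. We ask which motions this design excludes. For $N\ge4$ bodies in $\R^3$, we determine the closure of the model class under convergence in probability, uniformly in time. It contains every measurable assignment of a continuous path to each initial state that commutes with Euclidean motions, permutations and Galilean boosts, and nothing else. If the force must be the gradient of an invariant potential, exactly one more constraint appears: the centroid moves uniformly. Thus energy conservation, angular momentum conservation, reversibility and Liouville's theorem leave no trace on positions. Without symmetry, one smooth static potential on $\R^n$, $n\ge3$, can make most initial states follow arbitrary prescribed paths. No time dependence or extra dimension is used. In particular, an arbitrarily small population loss is compatible with essentially arbitrary latent trajectories.
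\end{abstract}

\section{Introduction}

Learned simulators of $N$-body systems often build physical structure into the model. SEGNO \citep{segno} represents a force $f_\theta(q)$ by an equivariant graph network, integrates $\ddot q=f_\theta(q)$ from the observed state, and compares the final position with the data. Its authors argue that continuity in time and the second-order law narrow down the models that fit the observations, and so help to recover the unobserved part of the trajectory.

How much do these assumptions exclude? There are reasons to expect that they exclude a great deal. The force is a function of $3N$ variables, whereas the predicted path depends on $6N$ variables and on time. The force cannot see the velocity and has no clock. Its flow is reversible and preserves phase volume. If it is the gradient of an invariant potential, energy and angular momentum are conserved as well. Known universality theorems for mechanical systems avoid these restrictions by letting the potential vary in time \citep{kps} or by adding dimensions \citep{tao}.

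We show that, as far as approximation of positions is concerned, the assumptions impose symmetry and nothing more. For $N\ge4$, a family of paths can be approximated in probability by equivariant forces if and only if it is Galilean equivariant. It can be approximated by invariant potentials if and only if, in addition, its centroid moves uniformly (Theorem~\ref{thm:main}). The target need not solve any differential equation. For example, one potential can make a cluster appear to freeze, or to spin against its angular momentum, for all but an arbitrarily small fraction of initial states. For potentials the bound $N\ge4$ is sharp.

The proof builds a measuring device out of a static potential. Microscopic lenses sort states by velocity into narrow channels. Each channel is folded so that a fast particle advances along it on schedule. A rotation-invariant potential cannot sense angular velocity directly, so this is deduced from fourteen energy measurements. The orientation is then steered as a falling cat steers it. Large, rapidly changing velocities absorb all the conserved quantities, and a position loss does not see them.

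\section{Background}

\paragraph{$N$-body models}
We consider $N$ bodies of unit mass with positions $q\in\R^{3N}$, and a fixed horizon $T>0$. Node attributes are held fixed. Let $\Pi\le S_N$ be the group of permutations preserving them, and put $G=O(3)\times\Pi$. Write $q=\bar q\one+x$, where $\bar q\in\R^3$ is the centroid and $x$ lies in the space $X$ of centered configurations.

Let $\mathcal F$ be the class of smooth, globally Lipschitz, translation-invariant, $G$-equivariant forces. Let $\mathcal U\subset\mathcal F$ consist of the forces $-\nabla U(x)$ with $U\in C_c^\infty(X)$ invariant under $G$. With $\Delta t=T/\tau$, SEGNO computes
\begin{equation}\label{eq:euler}
v_{k+1}=v_k+f_\theta(q_k)\Delta t,\qquad q_{k+1}=q_k+v_{k+1}\Delta t .
\end{equation}

\paragraph{Motions}
A \emph{motion} is a Borel map $\Gamma:\R^{3N}\times\R^{3N}\to C([0,T],\R^{3N})$ with $\Gamma(q,v)(0)=q$. It is \emph{Galilean} if it is $G$-equivariant and
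\[
\Gamma(q+c\one,v+c'\one)(t)=\Gamma(q,v)(t)+(c+tc')\one\qquad(c,c'\in\R^3).
\]
It is \emph{inertial} if the centroid of $\Gamma(q,v)(t)$ is $\bar q+t\bar v$. The solutions of $\ddot q=f(q)$ define a motion $\Gamma_f$, which is Galilean for $f\in\mathcal F$ and also inertial for $f\in\mathcal U$.

We write $\|\cdot\|$ for the supremum norm in time. A motion $\Gamma$ is \emph{approximable} by a class of forces if, for every absolutely continuous probability measure $\mu$ on initial states and every $\eps>0$, some $f$ in the class satisfies
\[
\mu\{\|\Gamma_f-\Gamma\|>\eps\}<\eps .
\]

\paragraph{Shape space}
We use the standard separation of shape and rotation \citep{guichardet,lr}. Let $X_0\subset X$ consist of the configurations that span $\R^3$ and whose matrix of mutual distances is preserved by no nontrivial permutation. It is open, has full measure, and $G$ acts freely on it. The projection $\pi:X_0\to B=X_0/G$ is a Riemannian submersion onto a manifold of dimension $3N-6$.

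A state $\zeta=(x,v)\in X_0\times X$ has angular momentum $L=\sum x_i\times v_i$ and inertia tensor $\I(x)=\sum(|x_i|^2I-x_ix_i^\top)$. The velocity $v$ is \emph{horizontal} if $L=0$. Given $x$, the pair $(d\pi(v),L)$ determines $v$.

For a continuous path $h$ in $X_0$ and $L\in\R^3$, define
\begin{equation}\label{eq:recon}
\mathcal X[h,L](t)=R(t)h(t),\qquad \dot R=R\,[\I(h)^{-1}R^\top L]_\times,\quad R(0)=I,
\end{equation}
where $[\,\cdot\,]_\times$ is the cross-product matrix. This path depends continuously on $(h,L)$ in the uniform topology. For a given $L$, every continuous path $\gamma$ in $X_0$ has this form: solve $\dot R=[\I(\gamma)^{-1}L]_\times R$ and put $h=R^\top\gamma$.

Suppose $\ddot x=-\nabla U(x)$ with $U$ invariant. Then $L$ and the energy $E$ are conserved, and $x=\mathcal X[h,L]$, where $h$ is the horizontal lift of the shape $b=\pi(x)$ starting at $x(0)$. Differentiating $x=Rh$ twice and applying $d\pi$ gives
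\begin{equation}\label{eq:shape}
\nabla_t\dot b=-\nabla U(b)+\mathcal A\dot b+\mathcal C .
\end{equation}
The Coriolis operator $\mathcal A$ is skew-symmetric. It and the centrifugal term $\mathcal C$ are smooth functions of $(x,L)$ that do not involve $U$. With $J=R^\top L$, the \emph{shape energy} is
\begin{equation}\label{eq:energy}
\mathcal E:=\tfrac12|\dot b|^2+U(b)=E-\tfrac12J\cdot\I(h)^{-1}J,\qquad \dot J=J\times\I(h)^{-1}J,\quad J(0)=L .
\end{equation}

\section{Sorting and Guiding Framework}

This section describes the three components from which the potentials are built. The first converts velocity into position. Let $d\ge2$ and $P=(-\frac12,\frac12)^d$. Write $(y,z)\in\R^d\times\R$ for a position and $(\eta,w)$ for its velocity.

\begin{lemma}[Sorter]\label{lem:sort}
Let $V_1,\dots,V_r$ be disjoint compact sets of velocities with $w>0$, let $P_1,\dots,P_r\subset P$ be disjoint open balls, and let $\alpha>0$. There are a compact set $S\subset P\times\bigcup V_j$ omitting Lebesgue measure less than $\alpha$, a height $Z$, and a smooth potential on $P\times\R$, zero near $z=0$ and constant near $z=Z$, with the following property. A particle starting at $z=0$ with data in $S$ and velocity in $V_j$ stays over $P$, keeps $\dot z>0$, and reaches $z=Z$ at a point of $P_j$.
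\end{lemma}

See Appendix~\ref{app:sort} for the proof. The second component carries each sorted class along its own curve in $B$, at a prescribed pace. We need four terms.
\begin{itemize}
\item A \emph{gate} is a compact connected hypersurface $D\subset B$, possibly with boundary, with a chosen positive side. Its intrinsic diameter is $\diam D$.
\item A \emph{beam} at $D$ is a compact set of states whose shape is interior to $D$ and whose shape velocity points strictly to the positive side. It carries a finite measure whose image in $TB|_D$ is absolutely continuous.
\item A \emph{junction} consists of disjoint gates $D,D_1,\dots,D_r$ and smooth embedded arcs $c_j:[0,T_j]\to B$. The arc $c_j$ leaves the interior of $D$ transversally on the positive side, and reaches the interior of $D_j$ orthogonally from the negative side. Except at their endpoints, the arcs avoid the gates and one another.
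\item A \emph{corridor} is an open set, disjoint from the gates, that contains the open arcs, an open collar on the positive side of $D$, and open collars on the negative sides of the $D_j$.
\end{itemize}
When comparing paths of different durations, we extend them as constants.

\begin{proposition}[Relay]\label{prop:relay}
Fix a junction, a corridor, a beam at $D$, a Borel partition of $TB|_D$ into classes $1,\dots,r$, a constant $U_0$, and $\alpha>0$. There are a compact sub-beam omitting measure less than $\alpha$ and a smooth potential on $B$, equal to $U_0$ near $D$ and constant near each $D_j$, such that every state of class $j$ in the sub-beam travels within the corridor to $D_j$. Moreover:
\begin{enumerate}
\item[(a)] It arrives within $\alpha$ of $c_j(T_j)$, at a time within $\alpha$ of $T_j$, with $|\dot b|>1/\alpha$ and at an angle less than $\alpha$ to the normal.
\item[(b)] At each time $t$, either $b(t)$ is within $\alpha$ of $c_j(t)$, or $t<\alpha$ and $b(t)$ is within $\alpha$ of $D$.
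\item[(c)] The paths $b$ and $c_j$ have horizontal lifts at uniform distance at most $2\diam D$.
\end{enumerate}
\end{proposition}

This is proved in Appendix~\ref{app:relay}. A relay can read $\dot b$, and hence $\mathcal E$, but it cannot read $L$. The third component recovers $L$ through \eqref{eq:energy}. Given a path $h$ and times $t_1<\dots<t_{14}$, the \emph{readings} of $\zeta=(x,v)$ along $h$ are the vector $d\pi(v)$ and the numbers $\frac12|v|^2-\frac12J(t_k)\cdot\I(h(t_k))^{-1}J(t_k)$.

\begin{lemma}[Probe]\label{lem:probe}
Let $K_*$ be a compact set of states with a common position $x_*\in X_0$, on which $L\times\I(x_*)^{-1}L\ne0$. Let $r>0$. For every sufficiently small $\sigma>0$ there are a path $h_*:[0,\sigma]\to X_0$, starting at $x_*$ and staying within $r$ of it, and times $0<t_1<\dots<t_{14}=\sigma$, such that any two states of $K_*$ with equal readings along $h_*$ are at distance less than $r$.
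\end{lemma}

The proof is in Appendix~\ref{app:probe}.

\section{Expressivity Analysis}

\subsection{Closure of the Model Class}

Joining relays into trees gives the main result.

\begin{theorem}\label{thm:main}
Let $N\ge4$ and $T>0$.
\begin{enumerate}
\item[(i)] A motion is approximable by $\mathcal F$ if and only if it agrees almost everywhere with a Galilean motion.
\item[(ii)] A motion is approximable by $\mathcal U$ if and only if it agrees almost everywhere with an inertial Galilean motion.
\item[(iii)] Let $\mu$ be an absolutely continuous probability measure with compact support, and let $\Gamma$ be inertial, Galilean and bounded on that support. Then $\inf_{f\in\mathcal U}\int\|\Gamma_f-\Gamma\|^p\,d\mu=0$ for every $1\le p<\infty$.
\end{enumerate}
\end{theorem}

When no symmetry is imposed, no constraint remains. Motions in $\R^n$ are defined as above.

\begin{theorem}\label{thm:flat}
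For $n\ge3$, every motion in $\R^n$ is approximable by the forces $-\nabla U$ with $U\in C_c^\infty(\R^n)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. To pass to networks, call a backbone \emph{dense} if every $f\in\mathcal F$ is a locally uniform limit of its members $f_\theta$. For universal equivariant backbones, see \citet{dym} and \citet{hordan}.

\begin{corollary}\label{cor:net}
Let $N\ge4$ and let the backbone be dense. For every Galilean motion $\Gamma$, absolutely continuous probability measure $\mu$ and $\eps>0$, there are $\theta$ and $\tau_0$ such that, for all $\tau\ge\tau_0$, the iterates \eqref{eq:euler} satisfy
\[
\mu\Big\{\max_{k\le\tau}|q_k-\Gamma(q_0,v_0)(k\Delta t)|>\eps\Big\}<\eps .
\]
\end{corollary}

\subsection{Latent Trajectories}

The intermediate states can be prescribed independently of the final ones.

\begin{corollary}\label{cor:latent}
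Let $N\ge4$, let the true force $f\in\mathcal F$ have zero sum over the bodies, and let $\mu$ be as in Theorem~\ref{thm:main}(iii). For all $\eps,M>0$ there is $f'\in\mathcal U$ with
\[
\int|\Gamma_{f'}(T)-\Gamma_f(T)|^2\,d\mu<\eps,\qquad \int|\Gamma_{f'}(T/2)-\Gamma_f(T/2)|^2\,d\mu>M .
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:rest}. Corollary~\ref{cor:latent} holds with unlimited data, exact integration, exact conservation laws and arbitrarily small $T$. It does not contradict Theorem~4.3 of \citet{segno}, which assumes bounds on the learned force and measures the loss in the supremum norm. It shows that the physical form of the model and a small population loss do not by themselves control the latent trajectory.

\subsection{Sharpness}

The restriction on $N$ and the restriction to positions are both needed.

\begin{proposition}\label{prop:sharp}
(a) Theorem~\ref{thm:main}(ii) fails for $N=2,3$, and Theorem~\ref{thm:main}(i) fails for $N=2$. Theorem~\ref{thm:flat} fails for $n=1$.

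(b) If the maps $(q,v)\mapsto(q(T),\dot q(T))$ of a sequence in $\mathcal F$ converge almost everywhere to $\Phi$, then $\operatorname{vol}\Phi^{-1}(O)\le\operatorname{vol}O$ for every open set $O$.
\end{proposition}

See Appendix~\ref{app:rest}. For instance, the positions of the damped system $\ddot x=-\dot x$ can be imitated by a potential, but its full state cannot be imitated by any force in $\mathcal F$.

\section{Related Work}

Universality of flows is well understood when the field may change in time \citep{lls}. In the Hamiltonian setting, compositions of shears are dense \citep{sympnets,bt}. \citet{kps} show that a mechanical system on $\R^n$ with a time-dependent potential approximately attains every Hamiltonian diffeomorphism. Neural oscillators are universal with additional hidden variables \citep{lrm}. \citet{llz} obtain finite interpolation, and obstructions to uniform approximation, for autonomous first-order flows. Here the field is autonomous, half of it is fixed by $\dot q=v$, and the other half cannot depend on $v$. We also prescribe whole paths.

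For static potentials, the closest result we know is due to \citet{tao}. He characterizes the compact nonsingular flows that embed in a potential well of some dimension. His embedding is exact and concerns an invariant submanifold. Our result is approximate, but keeps the dimension fixed and controls most initial states.

The use of microstructure is inspired by rough mirrors \citep{plakhov,abs} and by the digital sundial \citep{falconer}. \citet{abs} prove that reversibility and preservation of the billiard measure are the only constraints on limits of planar rough mirrors. In our setting even these constraints disappear, because deep wells supply unlimited phase volume.

Several tools are classical. Harmonic focusing, using a longitudinal coordinate as time, and measuring energy by deflection come from charged-particle optics. Harmonic rotations of phase-space cubes also appear in \citet{kps}. Confinement by steep potentials goes back to \citet{ru}, and lengthening by corrugation to \citet{nash}. Reorientation at zero angular momentum is treated by \citet{guichardet} and \citet{montgomery}.

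\section{Conclusion}

For four or more bodies, second-order equivariant ODEs approximate exactly the Galilean motions. For invariant potentials, momentum is the only conservation law that survives in the positions. These are existence results: the forces are very steep, we give no rates, and we do not claim that training finds them or that a particular backbone such as EGNN is dense. They show that guarantees for latent trajectories need further input, such as regularity of the learned force. We leave open Theorem~\ref{thm:main}(i) for $N=3$, Theorem~\ref{thm:flat} for $n=2$, and the closure when velocities are also compared.

\appendix
\section{Proofs}

We only specify a potential near the compact set of trajectories that we follow. A partition of unity extends it elsewhere.

\subsection{Three Facts about Shape Space}

Identify $X$ isometrically with the $3\times(N-1)$ matrices. Then $v$ is horizontal at $x$ exactly when $vx^\top$ is symmetric.

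\medskip\noindent\textbf{(F1)} \emph{For $N\ge5$, the algebraic set $X\setminus X_0$ has codimension at least two. For $N=4$, the same is true of $X\setminus X_1$, where $X_1$ is defined like $X_0$ but only excludes rank at most one.}

Matrices of rank at most two have codimension $N-3$, and those of rank at most one have codimension $2(N-2)$. Let $d_{ij}=|x_i-x_j|$. If a permutation $\varpi$ with, say, $\varpi(1)=2$ preserves distances, then $d_{13}^2=d_{2\varpi(3)}^2$ and $d_{14}^2=d_{2\varpi(4)}^2$. These are two non-proportional quadrics of rank six. They are irreducible, so their intersection has codimension two.

\medskip\noindent\textbf{(F2)} \emph{A continuous path in an open subset of $X_0$ is a uniform limit of piecewise smooth horizontal paths in that subset with the same endpoints.}

The fields $x\mapsto xS$ with $S$ symmetric are horizontal. Together with their brackets they span the fields $x\mapsto xM$ for all square matrices $M$. These span $X$ when $x$ has rank three. By the Chow--Rashevskii theorem \citep{montgomery}, any two points of a connected open subset of $X_0$ are therefore joined by a horizontal path inside it. Apply this to a fine subdivision of the given path.

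\medskip\noindent\textbf{(F3)} \emph{Among paths in a compact subset of $B$ with given bounds on speed and duration, sufficiently close paths have uniformly close horizontal lifts.}

The lifts are equi-Lipschitz, and the condition that $\dot hh^\top$ be symmetric passes to uniform limits by weak convergence of $\dot h$. The claim follows from the Arzel\`a--Ascoli theorem and the uniqueness of lifts.

\subsection{Proof of Lemma~\ref{lem:sort}}\label{app:sort}

Describe a state on a plane $z=\text{const}$ by $(y,\eta,E)$, where $E$ is its total energy. We first allow the potential to jump across finitely many such planes. A crossing preserves $(y,\eta,E)$, provided that $w^2=2(E-U)-|\eta|^2$ is positive on both sides. At the end we replace each jump by a smooth convex interpolation across a thin layer. In that layer $w$ is bounded below and the force in the $y$ directions is bounded. The passage therefore converges uniformly to the jump rule as the layer shrinks, and the conclusions, which are open conditions, persist.

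\paragraph{Slabs}
Consider a slab of thickness $\ell$ with potential $V(y)-M$. In it, $(y,\eta)$ follows the flow of $H=\frac12|\eta|^2+V(y)$ for the time
\begin{equation}\label{eq:slab}
\ell\big/\sqrt{2(E+M-H)} .
\end{equation}
If $\ell=t\sqrt{2M}$ and $M\to\infty$, the passage tends to the time-$t$ flow of $H$. If $V=0$, $\ell$ is fixed and $M\to\infty$, then $y$ hardly moves and the passage tends to the identity. Both limits are uniform on compact sets.

Call a compact set of states a \emph{packet}, and its projection to $y$ its \emph{shadow}. We can act on one packet while the others wait, provided that it stays off their shadows. To do so, use a slab whose potential is a smooth function of $y$, equal to $V-M$ where the active packet moves and to $-M'$ near the other shadows. Choose $M'$ last.

\paragraph{Operations}
A packet has \emph{size} $(a_1,a_2)$ at $c$ if $|y-c|_\infty<a_1$ and $|\eta|_\infty<a_2$ on it. Its \emph{cube} is $\{|y-c|_\infty\le a_1\}$. The inequalities are strict, so they absorb the arbitrarily small errors above. We keep the cubes of different packets disjoint, and use three operations.
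\begin{itemize}
\item \emph{Lens.} Run $V=\frac12\omega^2|y-c|^2$ for time $\pi/(2\omega)$. This maps $(y-c,\eta)$ to $(\eta/\omega,-\omega(y-c))$. The size becomes $(a_2/\omega,a_1\omega)$, and $|y-c|_\infty<a_1+a_2/\omega$ throughout.
\item \emph{Shift.} Run $V=\frac12\omega^2|y-\frac{c+c'}2|^2$ for time $\pi/\omega$. The packet moves to $c'$ and keeps its size. It stays within $a_1+a_2/\omega$ of the segment $[c,c']$.
\item \emph{Cut.} Discard the states whose $y$ lies in a thin open neighborhood of the faces of a grid. This splits the packet into packets with disjoint cubes. All passages are local diffeomorphisms, so the discarded initial states have arbitrarily small measure.
\end{itemize}
Since $d\ge2$, the complement in $P$ of finitely many disjoint closed cubes is connected. Hence a strong lens followed by shifts \emph{carries} any packet to any unoccupied point of $P$. Its cube becomes as small as we wish, and the product $a_1a_2$ is unchanged.

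\paragraph{Construction}
Shrink the $P_j$ so that they, a neighborhood of $0$ and a further ball $O\subset P$ with center $c$ are disjoint. Fix a small $\kappa>0$. Discard the states near $\partial P$, and apply a strong lens at $0$. The shadow now lies near $0$, we have $|\eta|_\infty<\omega$, and $\omega y$ is within $\kappa$ of the initial $\eta$. Cut into packets of size $(a,\omega)$, with $a\omega<\kappa$ to be chosen small. On each of them the initial $\eta$ varies by $O(\kappa)$.

Treat these packets one at a time. Carry the packet to $c$, and apply the lens that gives it size $(\sqrt{a\omega},\sqrt{a\omega})$. Then pass it through the slab with $M=0$, $\ell=1$ and $V=-g(y_1-c_1)$. The energies lie in a compact subset of $(0,\infty)$ and $H=O(\sqrt{a\omega})$. For a small fixed $g>0$ and small $a$, the packet stays over $O$, and by \eqref{eq:slab} it leaves at
\[
y_1-c_1=\frac g{4E}+O(\sqrt{a\omega}).
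\]
For small $a$, a fine cut thus gives pieces on which $E$ varies by less than $\kappa$. The initial pair $(\eta,E)$ determines the initial velocity continuously. So, if $\kappa$ is small, each piece comes from a single $V_j$. Carry it to an unoccupied point of $P_j$. This empties $O$ for the next packet. When all packets have been treated, jump to a common low constant potential. \qed

\subsection{Proof of Proposition~\ref{prop:relay}}\label{app:relay}

Put $d=\dim B-1\ge2$. We choose, in this order, a finite family of sorters, a collar height $z_0$, a width $\rho$, a speed $W$, a frequency $k$ and a mesh $\lambda$. Each depends on the earlier choices. Our trajectories stay in a fixed compact neighborhood of the junction. Thus $\mathcal E$ is bounded by \eqref{eq:energy}, and so are $\mathcal A$, $\mathcal C$ and their derivatives in $x$, independently of all choices.

\subsubsection{Sorting}

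After discarding little measure, we may assume that the classes are disjoint compact sets $K_j\subset TB|_D$ of positive vectors. Fix points $o_j\in P$ with distinct second coordinates, and $a>0$ such that the balls $B(o_j,4a)\subset P$ are disjoint.

Near an interior point $p\in D$, use normal coordinates $y$ on $D$ and the signed distance $z$ to $D$. Apply Lemma~\ref{lem:sort}, with a small loss $\alpha'$, to disjoint compact neighborhoods $V_j$ of $K_j\cap T_pB$ and to $P_j=B(o_j,a)$. Call the potential $U_p$. Over the cell $\lambda(n+P)$, $n\in\mathbb Z^d$, set
\[
U=U_0+U_p(y/\lambda-n,\,z/\lambda).
\]
Rescaling space and time by $\lambda$ leaves velocities unchanged. It turns \eqref{eq:shape} into the flat equation for $U_p$, up to errors $O(|\lambda n|+\lambda)$. So, on every sufficiently small ball about $p$ and for small $\lambda$, the sorter works in all cells contained in the ball. Over such a ball, the vectors of $K_j$ have coordinates in $V_j$, and the metric is as close to Euclidean as we wish.

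By Vitali's covering theorem, finitely many disjoint closed balls $D^i$ of this kind, of radius below $\diam D/10$, cover all but a small area of $D$. The states rejected in full cells have volume at most $2\alpha'\operatorname{area}(D)$ in $TB|_D$. The incomplete cells have area tending to zero with $\lambda$. By absolute continuity, the total loss is below $\alpha$ for all small $\lambda$. An accepted state of class $j$ leaves its sorter after time $O(\lambda)$, within $\lambda a$ of $\lambda(n+o_j)$, with bounded velocity.

\subsubsection{Cables}

Over $D^i$ and for $0\le z\le z_0$, define
\[
\Psi_{ij}(y,z)=\big(\vartheta(z)y+j\phi(z)\e_1,\ z\big).
\]
Here $\vartheta$ equals $1$ near $0$, decreases, and equals $\rho$ for $z\ge z_0/2$. The function $\phi$ vanishes for $z\le z_0/2$, increases, and equals a small constant $\phi_0>0$ near $z_0$. The constant $\phi_0$ does not depend on $\rho$ and keeps the images over $D^i$.

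The central curves $y=0$ end at distinct points. Continue the curve $(i,j)$ through the layer $z_0<z<2z_0$ to the point where $c_j$ reaches height $2z_0$. This takes length at most $\diam D+o(1)$ as $z_0\to0$. Then follow $c_j$, rounding the corner. Since $\dim B\ge3$, a $C^1$-small perturbation makes these continuations disjoint embedded arcs in the corridor that end orthogonally on the $D_j$.

Choose for each arc a tubular chart that agrees with the translated collar coordinates at its start, and whose longitudinal lines end orthogonally on $D_j$. Evaluate it at the transverse coordinate $\rho y$. For small $\rho$, this extends $\Psi_{ij}$ to an embedding
\[
\Psi_{ij}:D^i\times[0,T_j]\to B,
\]
which is also defined for $y$ slightly outside $D^i$. We call it a \emph{cable}. Its last variable $t$ is parametrized so that it agrees with the parameter of $c_j$ along $c_j$. The preceding part takes parameter time $O(z_0)$ and has length below $\frac32\diam D$.

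The lines $\Psi_{ij}(y,\cdot)$ thus satisfy (b) and (c) with room to spare. From height $z_0$ on, each cable is at a positive distance from the others.

\subsubsection{Wires}

The particles will move at speed about $W$, so we must lengthen the lines by a factor of order $W$ while keeping them well separated. Let $\e=(1,\sqrt2,0,\dots,0)/\sqrt3$ and $m(t)=|\partial_\e\Psi_{ij}(0,t)|$. Let $0\le\chi\le1$ be a cutoff, supported inside the part that follows $c_j$, with $\int_0^{T_j}(1-\chi)=O(z_0)$. The \emph{wires} of the cable are the curves
\[
t\mapsto\Psi_{ij}\big(\lambda(n+o_j)+\Lambda(t)\e,\ t\big),\qquad \Lambda(t)=\frac{\pi W\chi(t)}{2k\,m(t)}\sin kt,
\]
one for each full cell $n$. We have $|\Lambda'|\le C_1W$, with $C_1$ independent of $W$ and $k$, and $\Lambda\to0$ uniformly as $k\to\infty$.

On the support of $\chi$ we have $|\partial_\e\Psi_{ij}|=(1+O(\rho))m$. The mean of $|\cos|$ is $2/\pi$. Hence the arclength along each wire satisfies
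\begin{equation}\label{eq:length}
s/W=t+O(z_0+\rho+1/W)+o(1)\qquad(k\to\infty).
\end{equation}

We claim that distinct wires are at distance at least
\begin{equation}\label{eq:sep}
5\varrho,\qquad \varrho:=c_0\lambda W^{-1/2},
\end{equation}
with $c_0>0$ independent of $W$, $k$ and $\lambda$.

Wires from different cables can be close only in the collar over one $D^i$. There the Lipschitz function $y_2/\vartheta(z)$ is constant on each wire. Its values on different classes differ by at least a constant times $\lambda$, by the choice of the $o_j$.

Now take two wires of one cable, whose cells differ by $\nu\in\mathbb Z^d\setminus0$. Let $\Delta$ be the coordinate distance between a point of each. Writing $\nu^\perp$ for the component orthogonal to $\e$, we have
\[
\lambda|\nu^\perp|\le\Delta,\qquad \lambda|\nu|\le(1+C_1W)\Delta .
\]
If $(\nu_1,\nu_2)\ne0$, then $|\nu||\nu^\perp|\ge|2\nu_1^2-\nu_2^2|/3\ge1/3$. Otherwise $|\nu||\nu^\perp|\ge1$. Therefore $\Delta^2\ge\lambda^2/(3+3C_1W)$. Since $\Psi_{ij}$ is bi-Lipschitz, \eqref{eq:sep} follows.

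\subsubsection{The Potential along a Wire}

For fixed $W$ and $k$, the wires belong to a compact family of embedded arcs. From now on $(s,y)$ denote Fermi coordinates along a wire. Their bounds are independent of $\lambda$, and the metric is Euclidean on the axis $y=0$.

\paragraph{Injection}
Directly above the sorter, the wire is a normal geodesic of $D$. In the coordinates $(s,y)/\lambda$, place there a slab of thickness $\pi W/(2\omega)$ with potential
\[
-\tfrac12W^2+\tfrac12\omega^2|y|^2,\qquad \omega=W^{2/3},
\]
followed by the constant $-\frac12W^2$. In the flat model, \eqref{eq:slab} gives the phase $\frac\pi2+O(\omega^2/W^2)$. So the particle leaves with $|y|=O(W^{-2/3})$ and $|\dot y|=O(W^{2/3})$. It stays in $|y|<3a$ meanwhile, so different slabs do not interfere.

Smooth the jumps and take $\lambda$ small. In unscaled coordinates, after time $O_W(\lambda)$,
\begin{equation}\label{eq:inject}
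|y|=O(\lambda W^{-2/3})<\varrho/2,\qquad u:=\langle\dot b,\partial_s\rangle=W+O(W^{1/3}).
\end{equation}

\paragraph{Transport}
Along the rest of the wire, for $|y|\le2\varrho$, set
\[
U=-\tfrac12W^2+W^{3/2}\psi(|y|/\varrho),
\]
where $\psi\ge0$ is smooth, vanishes on $[0,\frac12]$ and equals $1$ on $[1,\infty)$. These tubes are disjoint by \eqref{eq:sep}.

Suppose that $|y|\le\varrho$ up to some time $t\le T_j+1$. Boundedness of $\mathcal E$ gives $|\dot b|\le W+O(1)$. Let $\mathsf g$ be the metric of $B$. Since $\partial_sU=0$ and $\mathcal A$ is skew, \eqref{eq:shape} gives
\[
\dot u=\tfrac12(\partial_s\mathsf g)(\dot b,\dot b)+\sum_l\dot y_l\langle\mathcal A\partial_{y_l},\partial_s\rangle+\langle\mathcal C,\partial_s\rangle .
\]
The first term is $O_{W,k}(\lambda)$, because $\partial_s\mathsf g=0$ on the axis. In the second term, the coefficients of the $\dot y_l$ have time derivatives $O_{W,k}(1)$. Integration by parts therefore bounds its integral by $O_{W,k}(\lambda)$. The third term is $O(1)$.

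Hence $u=W+O(W^{1/3})$ throughout, once $\lambda$ is small. Also $|\dot b|\ge u/|\partial_s|$ and $|\partial_s|=1+O_{W,k}(\lambda)$, so
\[
W^{3/2}\psi=\mathcal E+\tfrac12W^2-\tfrac12|\dot b|^2=O(W^{4/3}).
\]
For large $W$ this gives $\psi<1$, so the particle never reaches $|y|=\varrho$. Moreover $\dot s=W+O(W^{1/3})$. By \eqref{eq:length}, elapsed time and the parameter of the wire differ by as little as we wish.

\paragraph{Exit}
Multiply $\psi$ by a decreasing cutoff in $s$ that passes from $1$ to $0$ between the distances $2\lambda^{3/2}$ and $\lambda^{3/2}$ from the end of the wire. This adds a nonnegative term to $\dot u$, and still $|\dot b|\le W+O(1)$. Inside the tube, $D_j$ lies within $O_{W,k}(\lambda^2)$ of the last cross-section. The particle thus reaches $D_j$ in a further time $O(\lambda^{3/2})$, with $|y|<2\varrho$. Near $D_j$ the potential is $-\frac12W^2$, and the arrival angle is $O(W^{-1/3})$.

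This proves (a) and (b). For (c), fix $W$ and apply (F3) twice. For large $k$, the wires have lifts close to those of the cable lines. For small $\lambda$, the trajectories have lifts close to those of the wires. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

We may assume that the closed $r$-ball about $x_*$ lies in $X_0$. At rank three, $x\mapsto xx^\top$ is a submersion into the symmetric matrices, and hence so is $x\mapsto\I(x)^{-1}$. Choose configurations $x^1,\dots,x^7$ in the ball whose inverse inertia tensors are affinely independent. The seven numbers $E-\frac12J\cdot\I(x^k)^{-1}J$ then determine $E$ and $JJ^\top$.

Let $h_*$ visit these points during $(0,\sigma')$, return to $x_*$ and rest there, and visit them again during $(\sigma-\sigma',\sigma]$. The visits define the times $t_k$. Let $J_L(t)$ solve $\dot J=J\times\I(x_*)^{-1}J$ with $J(0)=L$. As $\sigma'\to0$, the readings converge uniformly on $K_*$ to continuous limits. These determine $d\pi(v)$, the vector $L$ up to sign, and $J_L(\sigma)$ up to sign.

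We have $J_{-L}(t)=-J_L(-t)$. So $L$ and $-L$ can give the same limits only if $J_L(\sigma)=\pm J_L(-\sigma)$. This is impossible for small $\sigma$, uniformly on $K_*$, because
\[
J_L(\pm\sigma)=L\pm\sigma\,L\times\I(x_*)^{-1}L+O(\sigma^2).
\]
The limiting readings are therefore injective on $K_*$. The pairs of states at distance at least $r$ form a compact set, so a small $\sigma'$ separates all of them. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:flat}}\label{app:main}

\subsubsection{Necessity}

If $\Gamma$ is approximable, take $\mu$ Gaussian. Then some sequence $\Gamma_{f_m}$ converges to $\Gamma$ almost everywhere. The set on which it converges is Borel and invariant under $G$, translations and boosts. Use the limit on this set and free motion off it. The resulting motion is Galilean, and it is inertial if all $f_m\in\mathcal U$.

\subsubsection{Sufficiency for $N\ge5$}

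A Galilean motion has the form
\[
\Gamma(q,v)(t)=\big(\bar q+t\bar v+\xi_\zeta(t)\big)\one+\gamma_\zeta(t),
\]
where $\zeta\in X\times X$ is the centered state, and $\xi_\zeta(t)\in\R^3$ and $\gamma_\zeta(t)\in X$ are equivariant in $\zeta$. It is inertial when $\xi=0$. Extend these paths as constants to $[0,T+1]$. We look for a force
\[
f(q)=-\nabla U(x)+F(x)\one,
\]
so that $\ddot x=-\nabla U(x)$ and $\ddot{\bar q}=F(x)$. The error depends only on the $G$-orbit of $\zeta$, and we regard $\mu$ as a measure on centered states.

By Lusin's theorem and equivariance, there is a compact $G$-invariant set $K\subset X_0\times X$ with $\mu(K)>1-\eps$ on which $\zeta\mapsto(\gamma_\zeta,\xi_\zeta)$ is continuous. We may also require that $d\pi(v)\ne0$ and $L\times\I(x)^{-1}L\ne0$ on $K$.

\paragraph{Step 1: reference paths}
Fix $\zeta\in K$. By (F1), there is a smooth path $\hat\gamma$ in $X_0$ within $\eps$ of $\gamma_\zeta$, with the same initial point. Write $\hat\gamma=\mathcal X[h_\zeta,L(\zeta)]$. Choose a smooth $\hat\xi$ within $\eps$ of $\xi_\zeta$ that vanishes near $t=0$.

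Since $G$ acts freely, extension and averaging give a smooth $\R^3$-valued function $A_\zeta(t,x)$, equivariant in $x$ and zero for $t$ near $0$, with $A_\zeta(t,\hat\gamma(t))=\hat\xi''(t)$. In the inertial case take $\hat\xi=0$ and $A_\zeta=0$.

By continuity there is $r_\zeta\in(0,1)$ with the following property. Suppose that $\zeta'\in K$, $|\zeta'-\zeta|\le r_\zeta$ and $\|h-h_\zeta\|\le r_\zeta$. Then $h$ lies in $X_0$, and $x=\mathcal X[h,L(\zeta')]$ satisfies
\begin{equation}\label{eq:tol}
\|x-\gamma_{\zeta'}\|<2\eps,\qquad \|\hat\xi-\xi_{\zeta'}\|<2\eps,\qquad |A_\zeta(t',x(t))-\hat\xi''(t)|<\eps/T^2\quad(|t-t'|\le r_\zeta).
\end{equation}

\paragraph{Step 2: a finite decision rule}
Fix a position $x_*$ that occurs in $K$, and let $K_*$ be the fiber of $K$ over it. Cover $K_*$ by finitely many balls $B(\zeta_l,r_{\zeta_l}/2)$ with $\zeta_l\in K_*$, and put $r=\min_lr_{\zeta_l}/4$. Choose $\sigma<T/2$ so small that Lemma~\ref{lem:probe} applies and that, on $[0,2\sigma]$, every $h_{\zeta_l}$ stays within $r$ of $x_*$ and every $A_{\zeta_l}$ vanishes.

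Let $h_l$ equal the probe $h_*$ on $[0,\sigma]$, a straight segment on $[\sigma,2\sigma]$, and $h_{\zeta_l}$ afterwards. Then $\|h_l-h_{\zeta_l}\|\le2r$.

Express $d\pi(v)$ in a fixed chart near $\pi(x_*)$. By Lemma~\ref{lem:probe} and compactness, there is $\beta\in(0,r)$ such that the following hold for states of $K$ with position within $\beta$ of $x_*$.
\begin{itemize}
\item Each such state is within $r$ of $K_*$.
\item If two such states have readings that differ by at most $\beta$, along possibly different paths within $\beta$ of $h_*$, then they are within $r$ of each other.
\end{itemize}
Partition a bounded neighborhood of the range of each of the fifteen readings into finitely many Borel bins of diameter at most $\beta/3$. A \emph{record} is a choice of one bin for each reading. A state as above \emph{fits} a record if, along some path within $\beta$ of $h_*$, its readings are within $\beta/3$ of those bins.

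The states that fit one record lie within $r$ of each other and of $K_*$. Hence they all lie within $r_{\zeta_l}$ of a single $\zeta_l$. Assign this index $l$ to the record. If no state fits, assign any index.

\paragraph{Step 3: the forest}
Finitely many of the open sets $\pi(B(x_*,\beta/2))$ cover the shapes of $K$. Fix them, with their decision rules, and let $\delta$ be small. Constants in $O(\delta)$ depend only on the choices made so far.

By Vitali's theorem, choose finitely many disjoint closed geodesic balls $Q\subset B$ of radius at most $\delta$ that contain the shapes of all but $\eps$ of the measure of $K$. Each has center $\pi(x_Q)$, with $|x_Q-x_*|<\beta/2$ for one of the chosen $x_*$.

To each $Q$ attach the tree of its records. The root branches on the bin of $d\pi(v)$. A vertex of depth $k\le14$ has time $t_k$ and branches on the bin of the $k$th energy. The leaves have time $T+1$. We realize each branch by a curve from $\partial Q$ that avoids all the balls, and that has a horizontal lift $\tilde c$ with
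\begin{equation}\label{eq:branch}
\|\tilde c-(h_l+x_Q-x_*)\|=O(\delta),
\end{equation}
where $l$ is the index of its record.

To do this, perturb $h_l+x_Q-x_*$ so that its shape misses the centers of the balls. Push it out of their preimages along horizontal lifts of radii, within slightly larger disjoint balls. This moves points by $O(\delta)$. Prepend a short path from $\pi^{-1}(\partial Q)$. The part common to all $l$ is treated only once. Now apply (F2) on each edge and project to $B$.

Since $\dim B\ge3$, small perturbations make the edges smooth, embedded and disjoint except at common vertices. We also arrange that edges leave $\partial Q$ transversally, and that each child edge makes an acute angle with the final velocity of its parent. These changes are uniformly small with bounded speed, so (F3) preserves \eqref{eq:branch}.

The gate of a root is $\partial Q$. At each other vertex, place a small disc of diameter at most $\delta$, orthogonal to the incoming edge. Every vertex other than a leaf then defines a junction. Choose their corridors disjoint from one another, from all gates and from the balls.

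\paragraph{Step 4: the potential}
Set $U=0$ near the balls. For a state of $K$ starting inside $Q$, the speed $|\dot b|$ is bounded below. By \eqref{eq:shape}, the squared distance to the center is then uniformly convex in time, if $\delta$ is small. So the shape leaves $Q$ transversally within time $O(\delta)$, and $\dot b$ changes by $O(\delta)$. After discarding the states that start very near $\partial Q$, we obtain a beam at $\partial Q$.

Apply Proposition~\ref{prop:relay} successively from the roots to the leaves. The classes are the bins of $\dot b$ at a root and the bins of $\mathcal E=\frac12|\dot b|^2+U_0$ elsewhere, where $U_0$ is the constant left by the preceding relay. Vectors outside all bins are classified arbitrarily. The flow to a transversal hypersurface and the map $(x,v)\mapsto(b,\dot b)$ are submersions, so each relay delivers absolutely continuous beams to the next.

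Take $\alpha\le\delta$ so small that the total loss is below $\eps$. The trajectories of different relays meet only in gates, near which their potentials agree. They therefore combine into one $U\in C_c^\infty(B)$, which we pull back to $X$. The surviving states have measure greater than $1-4\eps$.

Take a surviving state $\zeta$. Applying an element of $G$, we may assume that $|x(0)-x_Q|\le\delta$. Let $h$ be the horizontal lift of its shape from $x(0)$. By (c), on each edge $h$ stays within $O(\delta)$ of $g\tilde c$ for some $g\in G$, up to a time shift $O(\delta)$. The fifteen edges start in a compact subset of $X_0$ independent of $\delta$, on which $|gx-x|$ is comparable to the distance from $g$ to the identity. Induction along the branch shows that each $g$ is within $O(\delta)$ of the identity. By \eqref{eq:branch} and uniform continuity,
\[
\|h-(h_l+x_Q-x_*)\|\to0\qquad(\delta\to0),
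\]
uniformly over the surviving states.

For small $\delta$ we conclude that $\|h-h_l\|<\beta$. By \eqref{eq:energy}, the values measured at the gates are also within $\beta/3$ of the readings of $\zeta$ along $h$. So $\zeta$ fits the record of its branch. Hence $|\zeta-\zeta_l|\le r_{\zeta_l}$ and $\|h-h_{\zeta_l}\|\le3r\le r_{\zeta_l}$. Since $x=\mathcal X[h,L(\zeta)]$, \eqref{eq:tol} gives $|x-\gamma_\zeta|<2\eps$ on $[0,T]$. With $F=0$, this proves (ii).

\paragraph{Step 5: the centroid}
On a thin neighborhood of each last edge, extend its time parameter to a smooth function $\hat t$, and set $F(x)=A_{\zeta_l}(\hat t(\pi x),x)$. This vanishes for $\hat t\le2\sigma$. It is therefore compatible with $F=0$ near the balls and the other edges. An invariant cutoff extends $F$ to a compactly supported equivariant function.

These neighborhoods depend only on the forest, so we may choose the discs and $\alpha$ afterwards. By (b), a surviving state then has $F(x(t))=A_{\zeta_l}(t',x(t))$ with $|t'-t|=O(\delta)$. Integrate the last estimate in \eqref{eq:tol} twice. The centroid is within $3\eps$ of its target on $[0,T]$, and $x$ is unaffected. This proves (i).

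\subsubsection{Sufficiency for $N=4$}

The coplanar configurations now form a hypersurface $\Sigma=X_1\setminus X_0$, which the target may cross. Formula \eqref{eq:recon} is valid on $X_1$. In Step~1, take $\hat\gamma$ in $X_1$ and transversal to $\Sigma$. Take $\hat\xi$ affine near the finitely many crossing times, and $A_\zeta=0$ there. Choose $r_\zeta$ so small that nearby paths $h$ lie in $X_1$ and meet $\Sigma$ only well inside these time intervals. In particular, they start in $X_0$. Only the last edges of the forest are affected.

In Step~3, make these edges transversal to $\Sigma$ before applying (F2). At each crossing point, insert an arbitrarily short straight segment in a horizontal direction that is neither tangent nor normal to $\Sigma$, and give it an arbitrarily short duration. A straight line with zero angular momentum stays horizontal. The stabilizer of the crossing point is generated by one reflection. By the slice theorem and the choice of direction, the two halves of the segment project to disjoint arcs in $B$.

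Apply (F2) between the segments. General position makes the orbits of the segments disjoint from one another and from the rest of the forest. Let the incoming arc end tangentially to the segment. Put a small orthogonal gate at each end of the segment, and use relays with one class between segments.

Near the orbit of a segment, set $U$ equal to the constant left by the preceding relay. This is a smooth invariant function on $X$, and the motion there is straight. By (a), the particle enters near the start of the segment, up to an element of $G$, with arbitrarily large horizontal velocity nearly parallel to it. Its rotational velocity is bounded. It therefore reaches the second gate transversally, in arbitrarily small time, and we again have a beam.

The new gates and the tolerances $\alpha$ are chosen after the forest. So the additional errors in time and in the lifts total at most $\delta$. Steps~4 and~5 now apply, with $F=0$ near the segments.

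\subsubsection{Convergence in $L^p$}

Take $K\subset G\cdot\operatorname{supp}\mu$ and $\eps\le1$. The potentials above can then be supported in a ball of $X$ independent of $\eps$. Let $\bar E$ bound $\frac12|v|^2$ on the support of $\mu$. Along surviving trajectories, $U\le\bar E$. Compose $U$ with a smooth function that is the identity below $\bar E+1$ and is bounded above by $\bar E+2$. This does not change those trajectories.

Now every trajectory from the support of $\mu$ has energy at most $2\bar E+2$, and hence bounded speed outside the ball. So $\|\Gamma_f-\Gamma\|$ is bounded independently of $\eps$. Convergence in probability then implies (iii).

\subsubsection{The Case without Symmetry}

For Theorem~\ref{thm:flat}, take $G$ trivial, $B=X=\R^n$, $\mathcal A=\mathcal C=0$ and $\mathcal X[h,L]=h$. Every path is its own lift. The proof of Proposition~\ref{prop:relay} used only \eqref{eq:shape}, the boundedness of $\mathcal E$, and $\dim B\ge3$. The first reading is now the whole velocity, so the constant path serves as a probe. Steps~1--4 apply. \qed

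\subsection{Proofs of the Corollaries and Proposition~\ref{prop:sharp}}\label{app:rest}

\paragraph{Corollary~\ref{cor:net}}
Choose $f\in\mathcal F$ by Theorem~\ref{thm:main}(i) with tolerance $\eps/2$, and a compact set of initial states of measure greater than $1-\eps/2$. Take $|f_\theta-f|\le\eps'$ on the unit neighborhood of their exact trajectories. The scheme \eqref{eq:euler} has local error $O(\Delta t^2)$ for $f$. The discrete Gr\"onwall inequality, with the Lipschitz constant of $f$, bounds the global error by $C(\eps'+1/\tau)$ as long as this is less than $1$. Choose $\eps'$ small and $\tau_0$ large. \qed

\paragraph{Corollary~\ref{cor:latent}}
Multiply the centered part of $\Gamma_f$ by $1+A\sin(\pi t/T)$. This gives an inertial Galilean motion, bounded on the support of $\mu$, with the same final positions. The flow of $f$ is a diffeomorphism, so the centered part of $\Gamma_f(T/2)$ is nonzero almost everywhere. Take $A$ large and apply Theorem~\ref{thm:main}(iii) with $p=2$. \qed

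\paragraph{Proposition~\ref{prop:sharp}}
(a) Let the centered configuration rotate rigidly with angular velocity $-L/(T|L|)$, and let it rest if $L=0$. This is an inertial Galilean motion.

For $N=2$, equivariance makes the relative acceleration parallel to the relative position. So $L$ is conserved, and the relative position turns in the positive sense about $L$. It cannot follow the prescribed rotation.

For $N=3$, horizontal velocities of a nondegenerate triangle lie in its plane. By \eqref{eq:recon}, under an invariant potential the normal to that plane turns at rate at most $|\I^{-1}L|$. Consider the states near a fixed triangle with $L$ very small and almost in its plane. They have positive measure, and for them the prescribed normal turns by about one radian. No invariant potential can follow this.

For $n=1$, a solution is symmetric in time about each turning point, so it never exceeds a local maximum. It cannot follow a path that rises by $1$, falls by $1$ and then rises by $2$.

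(b) The maps $\Phi_m$ of the sequence preserve volume. Almost every point of $\Phi^{-1}(O)$ lies in $\Phi_m^{-1}(O)$ for all large $m$. Fatou's lemma gives the inequality. \qed

\end{document}
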